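# Presmoothing in mixture cure models with an arbitrary covariate distribution: efficiency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presmoothing estimates a parametric cure probability without a model for the survival of the uncured. Its asymptotic normality was verified by Musta, Patilea and Van Keilegom for one continuous covariate with a smooth density. We construct a presmoothing estimator that has the same limit for any number of bounded covariates, with any distribution. It suffices that the Hölder exponents of the event and censoring hazards satisfy $\alpha+\beta>d_0/2$, where $d_0$ is the dimension of the support of the covariates. None of these three numbers has to be known, and a reweighted version is efficient. We show that the threshold cannot be lowered. Below it, we find the minimax exponent in every dimension for a wide range of smoothness. For Lipschitz hazards and $d$ covariates it is $\min\{1/2,\,4/(d+4),\,10/(3d+4)\}$.

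**Keywords:** cure models, minimax rates, presmoothing, semiparametric efficiency, survival analysis.

## 1. Introduction

In many studies of time to an event, part of the population is immune to the event. Mixture cure models describe such data through the incidence, which gives the probability of being susceptible, and the latency, which gives the survival of the susceptible subjects. Censoring hides the cure status, so the two components are usually estimated together, most often in the logistic/Cox model [15, 23]. A wrong latency model can then bias the estimated incidence.

Musta, Patilea and Van Keilegom [16] avoid this by inserting a kernel estimator of the cure probability in a Bernoulli likelihood. Their Theorem 3 gives $\sqrt n$-asymptotic normality under high-level conditions. Their Theorem 5 verifies these conditions for one continuous covariate. It requires a twice differentiable positive covariate density, twice differentiable conditional distributions, and a bandwidth roughly between $n^{-1/3}$ and $n^{-1/4}$. They identify several continuous covariates as the main difficulty for the method.

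A later paper [17] smooths along one estimated index. It assumes that the event and censoring times are independent given that index, and that a $\sqrt n$-consistent preliminary estimator is available. The approach of [19] also rests on kernel smoothing, and that of [2] on an i.i.d. representation for the estimated censoring distribution.

In this paper we keep the latency and the censoring nonparametric and obtain three results.

1. The conclusion of Theorems 3 and 5 of [16] holds for a new presmoother, in any dimension and for any covariate distribution, as soon as $\alpha+\beta>d_0/2$. One further step gives an efficient estimator. Twice differentiable hazards allow seven continuous covariates.
2. If $\alpha+\beta<d/2$, no estimator is uniformly $\sqrt n$-consistent with $d$ continuous covariates.
3. Below the threshold we give an upper bound for all $\alpha,\beta,d$, with no smoothness of the covariate density. Its exponent is optimal in every dimension if $\alpha,\beta\ge2$, and also if $\alpha,\beta\le1$ are within a factor $1+\sqrt2$ of each other.

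These results use the fact that the incidence model holds at every covariate value. Observations can therefore be discarded on the basis of their covariates without creating bias.

The threshold $\alpha+\beta=d/2$ is known for a mean with data missing at random [20, 21, 22]. There, efficiency without smoothness of the covariate density was obtained in [14]. Below the threshold, the closest work concerns a constant variance in regression with a rough design. Close pairs of observations are used for that problem in [20], and are combined with local polynomials at a second scale by Dobriban, Mukherjee, Robins and Wang [4]. Aronow and Lopatto [1] identify its minimax exponent. We borrow the two-scale idea, and the idea of exploiting a rough design in the lower bound. For the cure probability, however, pairs do not always suffice. A further regime appears, governed by triples of observations.

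Section 2 introduces the model and Section 3 the estimator. Section 4 states the results and Section 5 discusses their limits. All proofs are in Section 6.

## 2. Model description

Let $T\in[0,\tau]\cup\{\infty\}$ be the event time, $C$ a finite censoring time and $X\in[0,1]^d$ a covariate vector, with $T\perp C\mid X$. We observe $n$ i.i.d. copies of $(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. The cure probability is
$$\pi_0(x)=\mathbb P(T=\infty\mid X=x)=\pi(\gamma_0,x).$$
The vector $X$ contains all covariates needed for conditional independence, and $\pi$ may use only some of them. In the logistic model, $\pi(\gamma,x)=1/(1+e^{\gamma'\tilde x})$ with $\tilde x=(1,x')'$.

Write $\dot\pi(x)=\nabla_\gamma\pi(\gamma_0,x)$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $[0,1]^d$. For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. We use the following conditions.

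* **(A1)** $\gamma_0$ is interior to a compact convex set $\Gamma$. The function $\pi$ takes values in $(0,1)$ and, with its first two derivatives in $\gamma$, is continuous on $\Gamma\times[0,1]^d$. Also $\|\pi(\gamma,\cdot)\|_\alpha<\infty$ for each $\gamma$.
* **(A2)** $\pi(\gamma,X)=\pi_0(X)$ a.s. implies $\gamma=\gamma_0$, and $\mathbb E[\dot\pi(X)\dot\pi(X)']$ is positive definite.
* **(A3)** On $[0,\tau]$, $T$ and $C$ have conditional hazards satisfying $\sup_t\|\lambda_T(t|\cdot)\|_\alpha\le L$ and $\sup_t\|\lambda_C(t|\cdot)\|_\beta\le L$, for some $\alpha,\beta>0$.

Put $G(t|x)=\mathbb P(C>t\mid X=x)$ and $H(t|x)=\mathbb P(Y\ge t\mid X=x)$. Condition (A3) includes sufficient follow-up, because $H\ge e^{-2L\tau}$ on $[0,\tau]$. It asks for no smoothness in time. Since $\lambda_T$ is the hazard in the whole population, the hazard of the uncured may be unbounded.

The estimators of Section 3 use only the order of the observed times. By a change of time, the hazards may thus be taken with respect to any finite continuous measure. In this sense, for continuous distributions, condition (C4) of [16] and sufficient follow-up give (A3) with $\alpha=\beta=1$.

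Throughout, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. In inequalities, $c$ and $C$ are positive constants that do not depend on $n$.

## 3. Presmoothing estimation approach

Let $p(x)\in\mathbb R^D$ list the monomials of degree at most $\ell=\lfloor d/2\rfloor$, starting with the constant, and put $p_i=p(X_i)$. For a nonempty set $R$ of observations define
$$\Sigma_R=\sum_{i\in R}p_ip_i'+n^{-2}\operatorname{diag}(0,1,\dots,1),\qquad P_R=(p_i'\Sigma_R^{-1}p_j)_{i,j\in R}.$$
The diagonal entries of $P_R$ are called leverages. Set $m_n=\lceil\log^5n\rceil$ and $\eta_n=(\log n)^{-3}$.

*Step 1: blocks.* Let $h$ be the smallest of the numbers $2^{-j}$, $0\le j\le n$, for which at most $n/m_n^2$ dyadic cubes of side $h$ contain an observation. Take $h=1$ if there is none. In each cube, following the order of the indices, form as many pairs of groups of size $m_n$ as possible, and discard the rest. We call two paired groups twins.

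From each group, delete observations one at a time as long as some current leverage exceeds $\eta_n$, always deleting the first such observation. The nonempty sets that remain are the blocks. This pruning is a version of the outlier removal of Dunagan and Vempala [5]. Step 1 uses only the covariates.

*Step 2: presmoothing.* For a risk set $R$ with weights $w\in\mathbb R^R$, put $A=I-P_R$ and
$$\Omega=A\operatorname{diag}(\kappa)A,\qquad \kappa=(A\circ A)^{-1}w,\tag{1}$$
where $\circ$ is the entrywise product. By Lemma 1 below, this is well defined when all leverages are at most $1/4$. Then $\Omega_{ii}=w_i$ and the rows of $\Omega$ sum to zero.

In a block $B$, give each subject weight one. Go through the observed times in increasing order, up to the last event time of the sample.

* A subject who has an event is removed, together with its weight.
* If subject $i$ is censored, compute $\Omega$ on the current risk set, which includes $i$. Replace each $w_j$ by $w_j-\Omega_{ij}$ and remove $i$. Skip the update if a leverage exceeds $1/4$.

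Let $\hat\pi_B$ be the remaining total weight divided by $|B|$.

For $\ell=0$ the update is Efron's redistribution to the right [6], which gives the Kaplan–Meier estimator. The inverse of $A\circ A$ is a device from variance estimation in linear models [3, 12]. Here it makes $\Omega$ nearly annihilate polynomials from both sides.

*Step 3: projection.* Put $\bar\pi_B(\gamma)=|B|^{-1}\sum_{i\in B}\pi(\gamma,X_i)$. Let $\hat\gamma_n$ maximize over $\Gamma$
$$\mathcal L_n(\gamma)=\frac1n\sum_B|B|\big[\hat\pi_B\log\bar\pi_B(\gamma)+(1-\hat\pi_B)\log\{1-\bar\pi_B(\gamma)\}\big].$$

For the efficient version, compute from the twin group of $B$ the quantity $m_n\hat S^2\sum_i\Delta_i\bar R(Y_i)^{-2}$. Here $\hat S$ is the final value of that group's Kaplan–Meier estimator and $\bar R(t)$ is its number at risk. Let $\hat v_B$ be the maximum of this quantity and $\min_{\gamma,x}\pi(\gamma,x)\{1-\pi(\gamma,x)\}$. Define
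$$\Psi_n(\gamma)=\frac1n\sum_B\frac{|B|}{\hat v_B}\nabla\bar\pi_B(\gamma)\{\hat\pi_B-\bar\pi_B(\gamma)\},\qquad \hat I_n=\frac1n\sum_B\frac{|B|}{\hat v_B}\nabla\bar\pi_B(\hat\gamma_n)\nabla\bar\pi_B(\hat\gamma_n)',$$
and $\tilde\gamma_n=\hat\gamma_n+\hat I_n^{-1}\Psi_n(\hat\gamma_n)$.

## 4. Asymptotic results

### 4.1. Asymptotic normality and efficiency

Define
$$\xi=-\pi_0(X)\Big\{\frac{\Delta}{H(Y|X)}-\int_0^{Y\wedge\tau}\frac{\lambda_T(t|X)}{H(t|X)}dt\Big\},\qquad v(x)=\pi_0(x)^2\int_0^\tau\frac{\lambda_T(t|x)}{H(t|x)}dt.$$
The variable $\xi$ is bounded. Given $X$, it has mean zero and variance $v(X)\ge\pi_0(X)\{1-\pi_0(X)\}$. Put
$$U=\frac{\dot\pi}{\pi_0(1-\pi_0)},\qquad J=\mathbb E[U(X)\dot\pi(X)'],\qquad I_0=\mathbb E\Big[\frac{\dot\pi(X)\dot\pi(X)'}{v(X)}\Big].$$
Let $d_0\le d$ be the upper box-counting dimension of the support of $X$. Covariates with finitely many values do not contribute to $d_0$.

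**Theorem 1.** *Assume (A1)–(A3) and $\alpha+\beta>d_0/2$. Then*
$$\sqrt n(\hat\gamma_n-\gamma_0)=\frac{J^{-1}}{\sqrt n}\sum_{i=1}^nU(X_i)\xi_i+o_P(1)\xrightarrow{d}N\big(0,\,J^{-1}\mathbb E[vUU']J^{-1}\big),$$
$$\sqrt n(\tilde\gamma_n-\gamma_0)=\frac{I_0^{-1}}{\sqrt n}\sum_{i=1}^n\frac{\dot\pi(X_i)}{v(X_i)}\xi_i+o_P(1)\xrightarrow{d}N(0,I_0^{-1}).$$
*Moreover, $\hat I_n\to I_0$ in probability, and $\tilde\gamma_n$ is semiparametrically efficient.*

The first influence function is the one found in [16] for one continuous covariate. In that case Theorem 1 needs only $\alpha+\beta>1/2$ and no covariate density.

### 4.2. Minimax rates below the threshold

Consider the logistic model, with $0$ interior to $\Gamma$. Let $\mathcal P$ contain all distributions with $\gamma_0\in\Gamma$ that satisfy (A3) and for which $X$ has a density with values in $[1/2,2]$. We fix $\alpha,\beta,\tau$ and a sufficiently large $L$, and set
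$$\mathcal R_n=\inf_{\check\gamma}\sup_{\mathcal P}\mathbb E|\check\gamma-\gamma_0|.$$
Write $a=\alpha\wedge\beta$, $b=\alpha\vee\beta$, $a_1=a\wedge1$ and $b_1=b\wedge1$. Let $r\in(0,1/2]$ be the unique solution of
$$2r+\sum_{k\ge2}\theta_k(r)=1,\qquad \theta_2(r)=\frac{(rd-a-b)_+}{a_1+b_1},\qquad \theta_{k+1}(r)=\frac{(rd-ka-b)_+}{b_1}\quad(k\ge2).\tag{2}$$
Then $r=1/2$ if and only if $\alpha+\beta\ge d/2$.

**Theorem 2.** *For all $\alpha,\beta>0$ and $d\ge1$, we have $\mathcal R_n\le Cn^{-r}\log^2n$.*

**Theorem 3.** *For every $\zeta>0$ the following bounds hold for all large $n$.*

*(i) $\mathcal R_n\ge n^{-\bar r-\zeta}$, where*
$$\bar r=\min\Big\{\frac12,\ \frac{a+b+a_1+b_1}{d+2a_1+2b_1}\Big\}.$$
*Here $\bar r<1/2$ if $\alpha+\beta<d/2$, and $\bar r=r$ if $rd\le2a+b$.*

*(ii) If $b\le1$ and $rd\le3a+b$, then $\mathcal R_n\ge n^{-r-\zeta}$.*

**Corollary 1.** *For every $d$ we have $\mathcal R_n=n^{-r+o(1)}$ in each of the following cases.*

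*(a) $\alpha,\beta\ge2$. Then*
$$r=\min\Big\{\frac12,\ \frac{\alpha+\beta+2}{d+4}\Big\}.$$

*(b) $b\le1$ and $b\le(1+\sqrt2)a$. Then*
$$r=\min\Big\{\frac12,\ \frac{2(a+b)}{d+2(a+b)},\ \frac{(a+b)(2a+3b)}{(a+2b)d+2b(a+b)}\Big\}.$$

*Proof.* In case (a), $\theta_2\ge1$ at the point $(2a+b)/d$, so $rd<2a+b$. In case (b), at the point $(3a+b)/d$ we have $\theta_2+\theta_3=2a/(a+b)+a/b\ge1$, so $rd<3a+b$. Apply Theorems 2 and 3 and solve (2). ∎

For $\alpha=\beta=s\le1$ the exponent is $\min\{1/2,\,4s/(d+4s),\,10s/(3d+4s)\}$. The middle term is the familiar exponent for quadratic functionals. It is unattainable here when $d>12s$.

## 5. Discussion

Presmoothing can deliver efficient inference on the incidence in any dimension, without a latency model or an index assumption. The smoothness it requires is determined by the support of the covariates, and the threshold is sharp.

Some questions remain. At $\alpha+\beta=d/2$ we obtain the rate $n^{-1/2}$ only up to logarithms. Below the threshold, the bounds agree in the exponent but not in subpolynomial factors. Outside the ranges of Theorem 3 they leave the interval $[r,\bar r]$ for the exponent. The estimator behind Theorem 2, unlike that of Section 3, uses $\alpha$, $\beta$ and the other constants of the class. Finally, the logarithmic block sizes were chosen for the proofs, and we make no claim about small samples.

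## 6. Appendix

### 6.1. Proof of Theorem 1

Since $\ell+1>d/2$, we may lower $\alpha$ and $\beta$ to at most $\ell+1$ and keep $\alpha+\beta>d_0/2$. For every $d'>d_0$, the support meets $O(2^{jd'})$ dyadic cubes of side $2^{-j}$. Hence $h\le n^{-1/d'}$ for every $d'>d_0$ and all large $n$. In particular,
$$h\le n^{-c},\qquad h^{\alpha+\beta}\le n^{-1/2-c}.\tag{3}$$

At most $2n/m_n$ observations belong to no group. Each deletion in Step 1 multiplies $\det\Sigma_R$ by $1-(P_R)_{ii}\le e^{-\eta_n}$. For nonempty $R$, a Schur complement gives $\det\Sigma_R\ge n^{-2(D-1)}$, while $\det\Sigma_R\le Cn^D$. So each group loses $O(\log^4n)=o(m_n)$ members, and the blocks contain all but $o(n)$ observations.

**Lemma 1.** *Let $R$ be a nonempty subset of a block, with largest leverage $\eta\le1/4$. Then (1) is well defined, $|\kappa|_\infty\le4|w|_\infty$, $\Omega_{ii}=w_i$ and $\Omega\mathbf 1=0$. For each $j$,*
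$$\max_{i\ne j}|\Omega_{ij}|\le12\eta|w|_\infty,\qquad\sum_{i\ne j}\Omega_{ij}^2\le144\eta|w|_\infty^2.$$
*If $s\le\ell+1$, the vector $u=(u(X_i))_{i\in R}$ satisfies $|Au|\le C\|u\|_s(\sqrt{m_n}h^s+n^{-1})$.*

*Proof.* Write $P=P_R$. Since $0\preceq P\preceq I$, we have $|P_{ij}|\le\eta$ and $|Pe_j|^2\le P_{jj}\le\eta$. The $i$th absolute row sum of $I-A\circ A$ is
$$2P_{ii}-P_{ii}^2+\sum_{j\ne i}P_{ij}^2\le3\eta\le3/4.$$
This gives invertibility and the bound on $\kappa$. Also $\Omega_{ii}=\sum_kA_{ik}^2\kappa_k=w_i$.

With $K=\operatorname{diag}(\kappa)$ we have $\Omega-K=-PK-KP+PKP$. Each of these three matrices has entries at most $\eta|\kappa|_\infty$ in size and columns of norm at most $\sqrt\eta|\kappa|_\infty$.

Finally, $Au$ is the residual of a ridge regression with unpenalized intercept. Thus $A\mathbf 1=0$. If $u=\vartheta'p$, evaluating the ridge criterion at $\vartheta$ gives $|Au|\le|\vartheta|/n$. Apply this to a Taylor polynomial of $u$ in the cube, and apply $\|A\|\le1$ to the remainder. ∎

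**Lemma 2.** *With probability tending to one, simultaneously for all blocks,*
$$|B|\{\hat\pi_B-\bar\pi_B(\gamma_0)\}=\sum_{i\in B}\xi_i+\zeta_B+b_B,\qquad |b_B|\le Cm_nn^{-1/2-c}.$$
*Given the covariates, $\zeta_B$ depends only on the data in $B$, has mean zero and has variance at most $Cm_n/\log n$.*

*Proof.* Condition on the covariates and fix $B$. Let $N_i^T,N_i^C$ count the observed event and the observed censoring of subject $i$. Let $M_i^T,M_i^C$ be their martingales, which are orthogonal. Put $G_i(t)=G(t|X_i)$ and $\lambda(t)=(\lambda_C(t|X_i))_i$.

Run the algorithm until $\tau$. This does not change $\hat\pi_B$ as long as no update is skipped, because updates preserve the total weight. Extend $w$ and $\Omega$ by zero outside the risk set. The matrix $\Omega(t)$ is computed from $w(t-)$ and is predictable.

Put $c_0=e^{-2L\tau}/2$. Let $\sigma$ be the first time at which one of the following holds, with $\sigma=\tau$ if neither occurs by $\tau$:

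* $\Sigma_{\{i\in B:Y_i>t\}}\not\succeq c_0\Sigma_B$;
* $|w_j(t)G_j(t)-1|\ge2(\log n)^{-1/2}$ for some $j$ with $Y_j>t$.

On $[0,\sigma]$, $w(t-)$ is bounded and the leverages of the risk set are at most $\eta_n/c_0$. So Lemma 1 applies.

We first show that neither condition is likely to occur. Let $B^+=\{i\in B:Y_i>\tau\}$ and $u_i=\Sigma_B^{-1/2}p_i$. The matrix $\Sigma_B^{-1/2}\Sigma_{B^+}\Sigma_B^{-1/2}$ has mean $\succeq2c_0I$, and $\sum_i|u_i|^4\le D\eta_n$. By Hoeffding's inequality for each entry, it is $\succeq c_0I$ except with probability $Ce^{-c/\eta_n}$. Every risk set contains $B^+$, which rules out the first condition.

For the second, use $\Omega_{jj}=w_j$ and $dG_j=-G_j\lambda_jdt$. For $t\le\sigma$ and $t<Y_j$,
$$w_j(t)G_j(t)-1=-\int_0^tG_j(\Omega\lambda)_j\,ds-\int_0^tG_j\sum_{i\ne j}\Omega_{ij}\,dM_i^C.$$
The first term is $O(n^{-c})$ by Lemma 1 and (3). The second has jumps and predictable variation at most $C\eta_n$. A martingale $M$ starting at zero, with jumps at most $K$ and predictable variation at most $V$, satisfies
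$$\mathbb P(\sup|M|\ge x)\le2\exp\{-x^2/(2V+2Kx)\};$$
see [10, Lemma 2.1]. Take $x=(\log n)^{-1/2}$ and a union bound over subjects. Outside an event of probability $Cne^{-c\log^2n}$, neither condition occurs in any block.

Now let $q_i(t)=\exp\{-\int_t^\tau\lambda_T(s|X_i)ds\}$. Then $q_i(0)=\pi_0(X_i)$, $q_i(\tau)=1$ and $q_i/G_i=\pi_0(X_i)/H(\cdot|X_i)$. Integration by parts gives
$$\sum_iw_i(\sigma)q_i(\sigma)-\sum_i\pi_0(X_i)=-\sum_i\int_0^\sigma w_i(t-)q_i\,dM_i^T-\sum_i\int_0^\sigma(\Omega q)_i\,dM_i^C-\int_0^\sigma\lambda'\Omega q\,dt.$$
Let $b_B$ be the last term. As a function of the covariate, $q$ has bounded $\alpha$-norm. By Lemma 1,
$$|\lambda'\Omega q|\le|\kappa|_\infty|A\lambda|\,|Aq|\le Cm_n(h^{\alpha+\beta}+n^{-1}),$$
which bounds $b_B$. Put
$$\zeta_B=-\sum_i\int_0^\sigma\{w_i(t-)-1/G_i\}q_i\,dM_i^T-\sum_i\int_0^\sigma(\Omega q)_i\,dM_i^C.$$
Its variance is at most $Cm_n/\log n+Cn^{-c}$. Since $\xi_i=-\int_0^\tau(q_i/G_i)\,dM_i^T$, the stated identity holds when no stopping occurs. ∎

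*The estimator $\hat\gamma_n$.* There are at most $n/m_n$ blocks, so Lemma 2 gives
$$n^{-1}\sum_B|B|\,|\hat\pi_B-\bar\pi_B(\gamma_0)|=o_P(1).\tag{4}$$
Combine (4), $h\to0$ and the uniform law of large numbers. Then $\mathcal L_n$ and its first two derivatives converge uniformly in probability to those of
$$\mathbb E\big[\pi_0(X)\log\pi(\gamma,X)+\{1-\pi_0(X)\}\log\{1-\pi(\gamma,X)\}\big].$$
By (A2), this function has the unique maximizer $\gamma_0$, with Hessian $-J$. Hence $\hat\gamma_n$ is consistent, and
$$\hat\gamma_n-\gamma_0=\{J^{-1}+o_P(1)\}\nabla\mathcal L_n(\gamma_0).$$

Let $U_B=\nabla\bar\pi_B/\{\bar\pi_B(1-\bar\pi_B)\}$, evaluated at $\gamma_0$. By Lemma 2, with probability tending to one,
$$\sqrt n\,\nabla\mathcal L_n(\gamma_0)=n^{-1/2}\sum_BU_B\Big(\sum_{i\in B}\xi_i+\zeta_B+b_B\Big).$$
The terms $b_B$ contribute $o(1)$, and the terms $\zeta_B$ have total conditional variance $o(1)$. Replacing $U_B$ by $U(X_i)$ and restoring the $o(n)$ discarded observations adds a conditionally centered term of variance $o(1)$. This proves the first expansion.

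*The estimator $\tilde\gamma_n$.* Let $x_B$ be the center of the cube of $B$. Given the covariates, the twin group is within total variation $Cm_nh^{a_1}=o(1)$ of an i.i.d. sample at $x_B$. The inequality of Dvoretzky, Kiefer and Wolfowitz, with $H\ge2c_0$, shows that $\hat v_B-v(x_B)\to0$ in probability, uniformly in the choice of block. Since $\hat v_B$ is bounded below,
$$\max_B\mathbb E\big[\{\hat v_B^{-1}-v(x_B)^{-1}\}^2\mid X_1,\dots,X_n\big]\to0.$$

Split the sum in $\Psi_n(\gamma_0)$ into first and second twins. In each part, condition also on the data of the other part. The preceding variance calculation then gives
$$\sqrt n\,\Psi_n(\gamma_0)=n^{-1/2}\sum_i\dot\pi(X_i)\xi_i/v(X_i)+o_P(1).$$
Together with (4), the same bound gives $\hat I_n\to I_0$ and $\nabla\Psi_n\to-I_0$ in probability, the latter uniformly on shrinking neighborhoods of $\gamma_0$. The second expansion follows.

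*Efficiency.* For a positive smooth function $k(t,x)$, consider the submodel
$$\lambda_{T,\gamma}(t|x)=\lambda_T(t|x)\Big\{1+k(t,x)\frac{\log\pi_0(x)-\log\pi(\gamma,x)}{\int_0^\tau k(s,x)\lambda_T(s|x)ds}\Big\}.$$
Its cure probability is $\pi(\gamma,x)$, and its score at $\gamma_0$ is $-(\dot\pi/\pi_0)\int k\,dM^T/\int k\lambda_T\,dt$. As $k\to1/H$ uniformly, this score tends to $\dot\pi\xi/v$ in $L^2$. So $\dot\pi\xi/v$ lies in the closed tangent space.

For any perturbation $\lambda_T(1+su)$ we have
$$\mathbb E\Big[\xi\int u\,dM^T\,\Big|\,X\Big]=-\pi_0\int u\lambda_T\,dt,$$
which is the derivative of the cure probability. Also, $\dot\pi\xi/v$ is orthogonal to the scores for censoring and for $X$. Thus $I_0^{-1}\dot\pi\xi/v$ is a gradient that lies in the tangent space, so it is the efficient influence function. ∎

### 6.2. Proof of Theorem 2

*Reduction to a hazard of smoothness $b$.* If $\alpha\ge\beta$, we use $-\log\pi_0=\int_0^\tau\lambda_T\,dt$.

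If $\alpha<\beta$, let $Y^*$ be an independent uniform variable on $[0,\tau]$ when $Y\le\tau$, and let $Y^*=\infty$ otherwise. The function $\mathbb P(Y>\tau\mid X=x)=\pi_0(x)G(\tau|x)$ has bounded $\beta$-norm and is bounded below. So the hazard $\lambda^*$ of $Y^*$ has bounded $\beta$-norm, and
$$-\log\pi_0=\int_0^\tau\lambda^*dt-\int_0^\tau\lambda_C\,dt.$$
The extra randomization can be averaged out at the end, because the loss is convex.

It is therefore enough to estimate $\Lambda(x)=\int_0^\tau\lambda(t|x)dt$ for a counting process $N$ with at most one jump, at-risk indicator $R(t)$ and hazard $\lambda$. Here $\|\lambda(t|\cdot)\|_b\le C$, and $H(t|x)=\mathbb E[R(t)\mid X=x]$ satisfies $H\ge c$ and $\|H(t|\cdot)\|_a\le C$.

*Local interpolation.* Divide $[0,1]^d$ into cubes of side $\delta$, with $n\delta^d\asymp\log^2n$. Say that a function $e$ on a cube is $O_s$ if
$$|e(x)|\le C\delta^s,\qquad|e(x)-e(y)|\le C\delta^s(|x-y|/\delta)^{s\wedge1}.$$
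In the unit cube, fix interpolation nodes for polynomials of degree $\lceil b\rceil-1$. Surround them by disjoint boxes so small that any choice of one point per box has uniformly bounded Lagrange polynomials. Rescale these boxes to every cube. If $s\le b$ and $\|u\|_s\le C$, subtracting a Taylor polynomial shows that the interpolation error of $u$ is $O_s$.

Fix $K\ge2$ with $Ka+b\ge rd$. Split the sample into a main half and an auxiliary half. Condition on the cube containing each main observation and on the box, if any, containing each auxiliary one. Except with probability $O(1/n)$, every cube has at least $K$ main observations and every box has at least $c\log^2n$ auxiliary ones. Observations in the same box are conditionally i.i.d.

*Auxiliary estimators.* In each cube we build the following objects from disjoint sets of auxiliary observations, in the spirit of the double cross-fitting of [18]. They use $O(\log n)$ observations per box. Let $k_n=\lceil C_1\log n\rceil$ with $C_1$ large.

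First, reserve $k_n$ observations per box. At time $t$, take in each box the first of them that is at risk, and let $\hat V(dt,x)$ interpolate their increments $dN(t)$. Put $\hat V=0$ if some box has nobody at risk. The total variation of $\hat V$ in $t$ is $O(\log n)$. The nodes are predictable and exist except with probability $C(1-c)^{k_n}\le\delta^b$. Hence
$$\mathbb E\hat V(dt,x)=\{\lambda(t|x)-e(t,x)\}dt,\qquad e(t,\cdot)=O_b.$$

Second, let $\hat H(t,x)$ be the average of $C_2$ independent interpolants of the indicators $R(t)$. Its mean $\bar H$ satisfies $\bar H-H=O_a$. For $C_2$ large, $\mathbb E(1-\hat H)^2\le1-c$. With independent copies $\hat H_l$, put
$$\hat W=\sum_{k=0}^{k_n}\prod_{l=1}^k(1-\hat H_l).$$
Then $\mathbb E\hat W^2\le C$, and
$$z:=1-H\,\mathbb E\hat W=\frac{\bar H-H}{\bar H}+\frac H{\bar H}(1-\bar H)^{k_n+1}=O_a.$$
Take independent copies $\hat W_1,\dots,\hat W_K$.

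*Selected cubes.* Put $t_k=\delta^{\theta_k(r)}$. If $\theta_3>0$, then $b_1\theta_3=(a_1+b_1)\theta_2-a<b_1\theta_2$, because $\theta_2<1$. Thus $t_2\le t_3\le\dots\le1$.

Label the first $K$ main observations in a cube $Q$ by $1,\dots,K$. Select $Q$ if $|X_k-X_1|\le t_k\delta$ for $2\le k\le K$. In a selected cube form
$$\int_0^\tau\Big[\hat V(dt,X_1)+\sum_{k=1}^K\prod_{i<k}\{1-R_i(t)\hat W_i(t,X_i)\}\,\hat W_k(t,X_k)\{dN_k(t)-R_k(t)\hat V(dt,X_k)\}\Big].\tag{5}$$
Let $\hat\Lambda_Q$ be the average of (5) and its version with subjects 1 and 2 exchanged.

Condition now also on the main covariates. By independence and Minkowski's inequality, $\mathbb E\hat\Lambda_Q^2\le C\log^2n$. Write $e_k=e(t,X_k)$, $z_k=z(t,X_k)$ and $Z_k=z_1\cdots z_k$, with $Z_0=1$. The mean of (5) is the integral of
$$\lambda(t|X_1)-e_1+\sum_{k=1}^K(Z_{k-1}-Z_k)e_k=\lambda(t|X_1)+\sum_{k=1}^{K-1}Z_k(e_{k+1}-e_k)-Z_Ke_K.$$
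Averaging the two versions turns the term $k=1$ into $\frac12(z_1-z_2)(e_2-e_1)$. Consequently
$$\Big|\mathbb E\hat\Lambda_Q-\frac{\Lambda(X_1)+\Lambda(X_2)}2\Big|\le C\Big(\delta^{a+b}t_2^{a_1+b_1}+\sum_{k=2}^{K-1}\delta^{ka+b}t_{k+1}^{b_1}+\delta^{Ka+b}\Big)\le C\delta^{rd}.$$

By the reduction, we have conditionally independent statistics $S_Q$, with variance $O(\log^2n)$ and bias $O(\delta^{rd})$, for the quantities $s_Q(\gamma_0)$. Here
$$s_Q(\gamma)=\tfrac12\sum_{i=1,2}\log(1+e^{\gamma'\tilde X_i}).$$

*Projection.* Cubes are selected independently, each with probability of order $\prod_kt_k^d$. By (2), their expected number is of order $\mathcal N=\delta^{-2rd}$. Let $x_Q$ be the center of $Q$, and let all sums run over selected cubes.

By Chebyshev's inequality, except with probability $O(1/\mathcal N)$, at most $C\mathcal N$ cubes are selected and $\sum\tilde x_Q\tilde x_Q'\succeq c\mathcal NI$. On this event the Jacobian of $F(\gamma)=\sum\tilde x_Qs_Q(\gamma)$ has symmetric part $\succeq c\mathcal NI$ on $\Gamma$. Hence $|F(\gamma)-F(\gamma_0)|\ge c\mathcal N|\gamma-\gamma_0|$.

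Let $\check\gamma$ minimize $|F(\gamma)-\sum\tilde x_QS_Q|$ over $\Gamma$. Since $\Gamma$ is bounded, the exceptional events cost $O(1/n+1/\mathcal N)$. Therefore
$$\mathbb E|\check\gamma-\gamma_0|\le C(\delta^{rd}+\mathcal N^{-1/2}\log n)\le Cn^{-r}\log^2n.\qquad∎$$

### 6.3. Proof of Theorem 3

We build two mixtures with different cure probabilities and vanishing total variation distance. The perturbations must keep the cure probability exactly parametric, which is why three separate time intervals are used for one of the hazards.

*Step 1: a submodel.* Divide $[0,\tau]$ into seven equal intervals. Let $\mathbb P(Y>t\mid X=x)$ interpolate linearly the values
$$1,\ H_1,\ H_1e^{-V_1},\ H_2,\ H_2e^{-V_2},\ H_3,\ H_3e^{-V_3},\ \tfrac14,$$
where $H_j$ and $V_j$ are functions of $x$. Exits in intervals 2, 4 and 6 are events if $\alpha\ge\beta$, and censorings otherwise. Exits in the other intervals are of the other type. Take $T$ and $C$ conditionally independent with the resulting hazards, and censor all survivors at $2\tau$.

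At the base point, $V_j=(\log2)/3$ and each of the other four ratios of successive values is $2^{-1/4}$. Small perturbations of $\log H_j$ in $\|\cdot\|_a$ and of $V_j$ in $\|\cdot\|_b$ satisfy (A3) when $L$ is large. If $\sum_jV_j(x)=\log2+\epsilon$ for all $x$, the cure probability is $e^{-\epsilon}/2$ when $\alpha\ge\beta$ and $e^{\epsilon}/2$ otherwise. This is a logistic model with $|\gamma_0|\asymp\epsilon$.

The category $o\in\{1,\dots,8\}$ of $Y$, together with $X$, is sufficient. Its conditional probabilities are bounded below and have the form
$$p(o|x)=p^\circ(o)+\sum_{j=1}^3q_j(o,x),\qquad q_j=H_j\big\{-1_{o=2j-1}+(1-e^{-V_j})1_{o=2j}+e^{-V_j}1_{o=2j+1}\big\},$$
with $p^\circ$ fixed. Both $q_j$ and $\dot q_j=\partial q_j/\partial V_j$ are linear in $H_j$ and sum to zero over $o$.

Two constant choices of $V$ at distance $cn^{-1/2}$ give $\mathcal R_n\ge cn^{-1/2}$. Note that $\bar r$ solves $2\bar r+\theta_2(\bar r)=1$, so $\bar r=r$ when $rd\le2a+b$. Put $g=n^{-(1+\zeta)/d}$. Two cases remain.

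* **Pairs:** $a+b<d/2$. Set $r_*=\bar r$, $t_2=g^{\theta_2(\bar r)}$ and $t_3=1$.
* **Triples:** $b\le1$ and $2a+b<rd\le3a+b$. Set $r_*=r$ and $t_k=g^{\theta_k(r)}$ for $k=2,3$. Then $t_2/t_3\to0$, because $\theta_3<\theta_2$.

In both cases
$$g^{a+b}t_2^{a_1+b_1}=g^{r_*d},\qquad g^{2r_*d}g^{-d}(t_2t_3)^d=1.\tag{6}$$
For triples we also have $g^{2a+b}t_3^b=g^{r_*d}$. Fix an integer $M$ such that $M\zeta>2$ and $Mb>d$.

*Step 2: kernels depending on a configuration.* We use functions of $y_0,\dots,y_k\in\mathbb R^d$ and $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$ that are Fourier transforms of finite complex measures $\hat\kappa$. If $\varpi_l$ is the frequency of $y_l$, put
$$\|\kappa\|_{[t]}=\int(1+t|\varpi_0|)^b\prod_{l=1}^k(1+t|\varpi_l|)^a\,d|\hat\kappa|.$$
These norms are submultiplicative. The frequencies of $x$ carry no weight.

For a fixed $F\in C_c^\infty$, scaling gives the following bounds on $\|\cdot\|_{[t]}$:

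* $C$ for $F((x_i-x_l)/s)$ and for $F((y_0-y_1)/t)$;
* $C(1+t/s)^b$ for $F((y_0-x_i)/s)$;
* $C(1+t/s)^a$ for $F((y_l-x_i)/s)$, when $l\ge1$.

**Lemma 3.** *For $1\le m\le M$ there are real kernels $\kappa_1(y_0;y_1)$ and $\kappa_2(y_0;y_1,y_2)$ that depend symmetrically on $x_1,\dots,x_m$, with $\kappa_2$ symmetric in $y_1,y_2$, and have the following properties.*

*(a) $\|\kappa_1\|_{[1]}\le Ct_2^{-a_1-b_1}\log^Mn$. For pairs, $\kappa_2=0$. For triples, $\|\kappa_2\|_{[1]}\le Ct_3^{-b}\log^Mn$.*

*(b) For configurations in a ball of diameter one, the values of the kernels at points of the configuration are bounded by $C$. Outside a set of such configurations of volume $C(t_2t_3)^d\log^Mn$, for all distinct $i,l,l'$,*
$$\kappa_1(x_i;x_i)=1,\qquad\kappa_1(x_i;x_l)=\kappa_2(x_i;x_i,x_l),\qquad\kappa_2(x_i;x_l,x_{l'})=0.\tag{7}$$

*Proof.* Let $\psi$ be smooth, radial and nonincreasing, equal to one for $|y|\le1$ and to zero for $|y|\ge2$. Put $\varphi_k(y)=\psi(2^ky)-\psi(2^{k+1}y)$. This function is nonnegative and supported in $2^{-k-1}\le|y|\le2^{-k+1}$. Also $\sum_{k\ge0}\varphi_k(y)=1$ for $0<|y|\le1$. We use the elementary fact that, for at most $M$ points of the unit ball, the set $\{\prod_l|y_l|\le t\}$ has volume at most $Ct^d(1+|\log t|)^M$.

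*Pairs.* Define
$$\rho^s_{ilk}(y)=\begin{cases}\psi(2^{k+2}(y-x_i)),&s\le1,\\[2pt] \psi(y-x_l)\,(y-x_l)'(x_i-x_l)/|x_i-x_l|^2,&s>1.\end{cases}$$
If $\varphi_k(x_i-x_l)\ne0$ and $|x_i-x_l|\le1$, this function equals one at $x_i$ and zero at $x_l$. Put
$$\kappa_1(y_0;y_1)=\sum_i\sum_{(k_l)}\prod_{l\ne i}\varphi_{k_l}(x_i-x_l)\,\rho^b_{ilk_l}(y_0)\,\rho^a_{ilk_l}(y_1).$$
The inner sum is over nonnegative integers with $\prod_{l\ne i}2^{-k_l}\ge t_2$. The factor indexed by $l$ has $\|\cdot\|_{[1]}$-norm at most $C2^{k_l(a_1+b_1)}$, and there are $O(\log^Mn)$ terms. This proves (a).

At points of the configuration, $\kappa_1$ vanishes off the diagonal and lies in $[0,1]$ on it. Moreover $\kappa_1(x_i;x_i)=1$ whenever $\prod_{l\ne i}|x_i-x_l|\ge2^Mt_2$. This proves (b).

*Triples.* Fix $i\ne j$ and nonnegative integers $\mathbf k=(k_l)_{l\ne i,j}$ with $\prod_l2^{-k_l}\ge t_3$. Sort these levels, and cut the list wherever two successive levels differ by at least three. This splits the indices $l$ into classes $E$. If the levels of $E$ range from $k'$ to $k''$, put
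$$\phi_E(y)=\psi(2^{k'-1}(y-x_i))-\psi(2^{k''+2}(y-x_i)).$$
Suppose that $|x_i-x_j|\le4t_2$ and that all $\varphi_{k_l}(x_l-x_i)$ are nonzero. For large $n$ we have $16t_2\le t_3$. Then $\phi_E$ equals one at the points of $E$ and zero at all other points, including $x_i$ and $x_j$. Consider
$$\Theta_{ij\mathbf k}(y_0,y_1,y_2)=\prod_E\prod_{u=1}^{|E|}\Big\{1-\frac{\phi_E(y_0)+\phi_E(y_1)+\phi_E(y_2)}u\Big\}.$$
It equals one on $\{x_i,x_j\}^3$. It vanishes at any three distinct points of the configuration, because some class $E$ contains between one and $|E|$ of them. Define
$$\kappa_2=\frac12\sum_{i\ne j}\psi\Big(\frac{x_i-x_j}{2t_2}\Big)\sum_{\mathbf k}\Theta_{ij\mathbf k}\prod_{l\ne i,j}\varphi_{k_l}(x_l-x_i),$$
$$\kappa_1(y_0;y_1)=\kappa_2(y_0;y_0,y_1)+\{1-\kappa_2(y_0;y_0,y_0)\}\,\psi\Big(\frac{y_0-y_1}{t_2}\Big).$$

Levels in one class differ by at most $2M$. Hence $\|\Theta_{ij\mathbf k}\|_{[1]}\le C\prod_l2^{bk_l}\le Ct_3^{-b}$, which bounds $\kappa_2$. Every factor in $\kappa_1$ has scale at least $t_2$, so
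$$\|\kappa_1\|_{[1]}\le t_2^{-a-b}\|\kappa_1\|_{[t_2]}\le Ct_2^{-a-b}\log^Mn.$$

Both kernels are bounded, and the first and third identities in (7) always hold. The second holds if $\kappa_2(x_i;x_i,x_i)=1$ whenever $x_i$ has a neighbor within $2t_2$. This is true when both of the following conditions are met:

* at most one pair of points lies within distance $4t_2$;
* for both orderings $(i,j)$ of such a pair, $\prod_{l\ne i,j}|x_l-x_i|\ge2^Mt_3$.

The remaining configurations have volume at most $Ct_2^{2d}+C(t_2t_3)^d\log^Mn$. ∎

*Step 3: signed local perturbations.* Cover $[0,1]^d$ by $O(g^{-d})$ balls $U_\iota$ of diameter $g$, each meeting a bounded number of the others. By translating and scaling fixed smooth functions, choose a partition of unity $\omega_\iota$ and cutoffs $\chi_\iota$ supported in $U_\iota$, with $\chi_\iota=1$ on the support of $\omega_\iota$. Put
$$\epsilon=g^{r_*d}(\log n)^{-C_3},\qquad\varrho=(\log n)^{-3},$$
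where $C_3$ is a large constant.

For indices in $\{1,2,3\}$ and $k\le2$, let $\mathcal T(j_0;j_1,\dots,j_k)$ equal $1/3$, $-1/6$ or $1/3$ according as the set $\{j_1,\dots,j_k\}\setminus\{j_0\}$ has 0, 1 or 2 elements. Then
$$\sum_{j_0}\mathcal T(j_0;j_1,\dots,j_k)=0\quad(k=1,2),\qquad\mathcal T(j;j)=\tfrac13,\qquad\mathcal T(j;j,j')=\mathcal T(j;j').\tag{8}$$
Fix a ball, $m\le M$ and $k\in\{1,2\}$. With all spatial arguments of $\kappa_k$ divided by $g$, consider
$$(-1)^k\epsilon\,\omega_\iota(y_0)\prod_{l=1}^k\chi_\iota(y_l)\;\kappa_k\;\mathcal T(j_0;j_1,\dots,j_k).\tag{9}$$

Expand the Fourier representation of $\kappa_k$ into sines and cosines, and expand $\mathcal T$ in the indices $j_1,\dots,j_k$. This writes (9) as a signed mixture of products
$$v_{j_0}(y_0)\prod_{l=1}^kz_{l,j_l}(y_l)\prod_{i=1}^mw_i(x_i).$$
Scale $v$ by $\varrho g^b(1+|\varpi_0|)^{-b}$ and $z_l$ by $\varrho g^a(1+|\varpi_l|)^{-a}$, and compensate in the mixing measure. Using (8), we obtain
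$$\|v\|_b,\ \|z_l\|_a\le C\varrho,\qquad\sup|v|\le g^b,\qquad\sum_jv_j=0,\qquad|w_i|\le1.$$
The functions $v$ and $z_l$ are supported in $U_\iota$. The mixing measure has total variation at most $C\epsilon\varrho^{-3}g^{-b-ka}\|\kappa_k\|_{[1]}$.

Choose signed measures $\mu$ and $\mu_m$, on $M+1$ fixed points of $[-1,1]$, such that for $0\le u\le M$,
$$\int s^u\,d\mu=1_{u=1},\qquad\int(1+\varrho s)^u\,d\mu_m=1_{u=m}.$$
Solving these Vandermonde systems gives $\|\mu\|\le C$ and $\|\mu_m\|\le C\varrho^{-M}$.

Let $f$ be an unnormalized covariate density. To each product above associate the following jump of the parameters on $U_\iota$:
$$V\to V+s_0v,\qquad H_j\to H_j\Big(1+\sum_{l=1}^ks_lz_{l,j}\Big),\qquad f\to f\,(1+\varrho s)\Big(1+\varrho\sum_{i=1}^ms_i'w_i\Big).$$
Give $s$ the measure $\mu_m$, and give each $s_l$ and $s_i'$ the measure $\mu$. Divide by $k!\,m!\,\varrho^m$, integrate over the mixture, and sum over $k$ and $m$. This defines a signed measure $\nu_\iota$ on increments of $(V,\log H,\log f)$.

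The measure $\nu_\iota$ has total mass zero. By Lemma 3 and (6), the measure that parametrizes it has total variation at most $1/4$ if $C_3$ is large. Every jump preserves $\sum_jV_j$. It has size $O(\varrho)$ in the norms $\|\cdot\|_b$, $\|\cdot\|_a$ and the supremum norm, respectively.

*Step 4: cancellation.* Fix parameters within $o(1)$ of the base point in these norms, with $f=1$ at the base point. Let
$$\Phi=\prod_{i=1}^nf(X_i)p(o_i|X_i).$$
This function of the data has integral $Z=(\int f)^n$. Let $\nu_\iota\Phi$ be the integral over $\nu_\iota$ of $\Phi$ after the jump. Let $\dot\Phi$ be the derivative of $\Phi$ when every $V_j$ increases at speed $\epsilon/3$. We claim that, uniformly in the parameters,
$$\Big\|\dot\Phi+\sum_\iota\nu_\iota\Phi\Big\|_{L^1}=o(Z).\tag{10}$$

Write $Q_{ij}=q_j(o_i,X_i)/p(o_i|X_i)$, and define $\dot Q_{ij}$ in the same way. The function in (10) equals $\Phi\sum_\iota S_\iota$, where
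$$S_\iota=\frac\epsilon3\sum_{i,j}\omega_\iota(X_i)\dot Q_{ij}+\frac{\nu_\iota\Phi}\Phi.$$
We bound $\mathbb E|\sum_\iota S_\iota|$ under the density $\Phi/Z$.

Let $m$ be the number of observations in $U_\iota$. We always have $|S_\iota|\le C2^m$. Hence $\mathbb E|S_\iota|1_{m>M}\le C(ng^d)^{M+1}$. The sum of these bounds over all balls is $O(n^{1-M\zeta})=o(1)$.

Suppose now that $m\le M$. Integration over $s$ and the $s_i'$ retains only the kernels built for $m$ points, and evaluates them at the observed configuration. Integration over $s_1,\dots,s_k$ takes the mixed first derivative at zero. This is exact, since the degree in each variable is at most $M$. Integration over $s_0$ takes the first derivative up to an error $O(g^{b(M+1)})$, and the sum of these errors over all balls is $o(1)$.

Put $z=\sum_ls_lz_l$. The derivative in $s_0$ of the perturbed conditional likelihood, divided by the unperturbed one, is
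$$\sum_{i,j}v_j(X_i)\{1+z_j(X_i)\}\dot Q_{ij}\prod_{l\ne i}\Big\{1+\sum_{j'}z_{j'}(X_l)Q_{lj'}\Big\}.$$
Expand this expression and use (8) and (9). Up to the error just bounded, $S_\iota$ is a sum of the following terms, with $i,l,l'$ distinct:
$$\tfrac\epsilon3\,\omega_\iota(X_i)\{1-\kappa_1(X_i;X_i)\}\,\dot Q_{ij},$$
$$\epsilon\,\omega_\iota(X_i)\chi_\iota(X_l)\{\kappa_2(X_i;X_i,X_l)-\kappa_1(X_i;X_l)\}\,\mathcal T(j;j')\,\dot Q_{ij}Q_{lj'},$$
$$\epsilon\,\omega_\iota(X_i)\chi_\iota(X_l)\chi_\iota(X_{l'})\,\kappa_2(X_i;X_l,X_{l'})\,\mathcal T(j;j',j'')\,\dot Q_{ij}Q_{lj'}Q_{l'j''}.$$

Call their sum $S_\iota^*$, and put $S_\iota^*=0$ if $m>M$. Then $|S_\iota^*|\le C\epsilon$. By (7), $S_\iota^*$ vanishes except with probability $C(t_2t_3)^d\log^Mn$. Given the covariates, the $S_\iota^*$ are centered, and those belonging to disjoint balls are independent. Thus (6) gives
$$\mathbb E\Big(\sum_\iota S_\iota^*\Big)^2\le C\epsilon^2g^{-d}(t_2t_3)^d\log^Mn=o(1)$$
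for $C_3$ large. This proves (10).

*Step 5: a path of priors.* Attach to each jump a counter that increases by one, so that convolution adds both increments and counters. Let $\bar\nu_\iota$ be a probability measure on these jumps with $|\nu_\iota|\le\bar\nu_\iota/4$. For $0\le t\le1$ put
$$\Pi_{\iota,0}=\sum_{u\ge0}2^{-u-1}\bar\nu_\iota^{*u},\qquad\Pi_{\iota,t}=\sum_{u\ge0}\frac{t^u}{u!}\,\nu_\iota^{*u}*\Pi_{\iota,0}.$$
Since $|\nu_\iota|*\Pi_{\iota,0}\le\Pi_{\iota,0}/2$, we have
$$(2-\sqrt e)\,\Pi_{\iota,0}\le\Pi_{\iota,t}\le\sqrt e\,\Pi_{\iota,0}.$$
Thus $\Pi_{\iota,t}$ is a probability measure, and $\partial_t\Pi_{\iota,t}=\nu_\iota*\Pi_{\iota,t}$.

Start at the base point, add $t\epsilon/3$ to each $V_j$, and add independent increments with laws $\Pi_{\iota,t}$. Let $\mathbb M_t$ be the integral of $\Phi$ over the event that all counters are at most $u_n=\lceil\log^2n\rceil$. On this event, bounded overlap makes the total perturbation $O(u_n\varrho)=o(1)$. Hence $\Phi/Z$ is the density of $n$ i.i.d. observations from a member of $\mathcal P$ with $\sum_jV_j=\log2+t\epsilon$.

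The derivative $\partial_t\mathbb M_t$ is the integral, over the same event, of the function in (10), except that $\nu_\iota\Phi$ is omitted when counter $\iota$ equals $u_n$. Changing $f$ on one ball, within fixed positive bounds, multiplies $Z$ by a factor between $e^{-Cng^d}$ and $e^{Cng^d}$. In particular $\|\nu_\iota\Phi\|_{L^1}\le CZ$.

Compare the states in which counter $\iota$ equals $u_n$ with those in which it equals zero. The ratio of their probabilities is at most $C2^{-u_n}$, so the omitted term has norm at most $C2^{-u_n}\|\mathbb M_t\|_{L^1}$. Since $g^{-d}2^{-u_n}\to0$, (10) yields
$$\|\partial_t\mathbb M_t\|_{L^1}=o(1)\,\|\mathbb M_t\|_{L^1},$$
uniformly in $t$.

By Gronwall's inequality, the normalized versions of $\mathbb M_0$ and $\mathbb M_1$ have total variation distance $o(1)$. The first is a mixture of distributions with $\gamma_0=0$. The second is a mixture of distributions with $|\gamma_0|\ge c\epsilon$. Any estimator gives a test between them, so
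$$\mathcal R_n\ge c\epsilon=c\,n^{-(1+\zeta)r_*}(\log n)^{-C_3}\ge n^{-r_*-\zeta}$$
for large $n$. ∎
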